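# A short non-asymptotic analysis of adaptive stochastic gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godichon-Baggioni and Tarrago bounded the excess risk of stochastic gradient algorithms with random preconditioners, when the gradients are unbounded and the smallest eigenvalue of the preconditioner is controlled in probability. We give a short, self-contained proof of their main result. It rests on the fact that the descent lemma remains true when the expectation is replaced by an $L^r$ norm. All the moments of the risk then obey the same linear recursion. We recover their rates and their leading constant, and we deduce the rates for the stochastic Newton and Adagrad algorithms.

**Keywords:** non-asymptotic analysis; adaptive gradient algorithm; descent lemma; stochastic Newton algorithm; Adagrad.

## 1 Introduction

We wish to locate the minimizer $\theta$ of a convex function $G(h)=\mathbb E[g(X,h)]$ on $\mathbb R^d$ from a stream $X_1,X_2,\dots$ of independent copies of $X$. The algorithm of Robbins and Monro (1951) takes steps of the same size in every direction. Adaptive algorithms rescale these steps by random matrices $A_n$ built from the past:
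$$
\theta_{n+1}=\theta_n-\gamma_{n+1}A_n\nabla_hg(X_{n+1},\theta_n). \tag{1}
$$
Adagrad (Duchi et al., 2011) and stochastic Newton algorithms (Boyer and Godichon-Baggioni, 2023) have this form.

Godichon-Baggioni and Tarrago (2023), cited below as [GT], proved non-asymptotic bounds on the risk $V_n=G(\theta_n)-G(\theta)$ without assuming bounded gradients. Their main result is a general bound on $\mathbb E[V_n]$, in two versions: Theorem 3.1 for possibly diverging $A_n$, and Theorem 3.2 when $A_n$ has bounded second moments. The difficulty is that $A_n$ may be almost singular precisely when $V_n$ is large. Surendran et al. (2024) obtain a related rate, but they assume the averaged drift inequality in which this difficulty lies.

The proof in [GT] controls the bad event by Hölder's inequality, a step that we keep. It needs two further ingredients:

- a uniform bound on $\mathbb E[V_n^p]$, obtained by expanding $V_{n+1}^p$ and estimating the mixed powers of $V_n$ one by one;
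- a proposition on recursive sequences, imported from Godichon-Baggioni et al. (2021).

The applications require rates for higher moments, which take two more expansions (their Propositions 3.1 and 3.2).

In this paper, the three expansions are replaced by a single inequality. If $f\ge0$ has a Hessian bounded by $L$ and $U$ is a random vector, then for every $r\geq1$,
$$
\|f(h+U)\|_r\le f(h)+\langle\nabla f(h),\mathbb E[U]\rangle+(2r-1)\frac L2\big\||U|^2\big\|_r. \tag{2}
$$
This is proved by differentiating twice. It makes the recursion for $\|V_n\|_r$ linear, so that no mixed powers appear and the uniform bound is immediate. That bound lets us restart the recursion at time $n/2$, where an elementary comparison replaces the imported proposition. The two theorems and the two propositions of [GT] become cases of one statement.

For $f=|\cdot|^2$, inequality (2) is a form of the moment inequality of Rio (2009). Li et al. (2025) use it to obtain linear recursions for norms of $\theta_n-\theta$ in non-adaptive algorithms; see also Li et al. (2026). We need a general $f$ because the mean step of (1) is a descent direction for $G$, but not necessarily for $|\cdot-\theta|^2$. Our comparison argument is in the spirit of Chung (1954), and cutting at $n/2$ is standard (Bach and Moulines, 2011).

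Section 2 sets out the assumptions. The main theorem is stated in Section 3 and applied in Section 4. Section 5 contains the proofs, that of the main theorem being Section 5.1. The Appendix shows that one hypothesis is misstated in [GT] and that its correction is necessary.

## 2 Framework

We write $|\cdot|$ for the Euclidean and spectral norms, and $\|Z\|_r=\mathbb E[|Z|^r]^{1/r}$. The function $G$ is convex with minimizer $\theta$, and $\mathbb E[\nabla_hg(X,h)]=\nabla G(h)$. As in [GT], we assume the following for all $h\in\mathbb R^d$.

- **(A1)** For some $p\ge2$, $\ \mathbb E[|\nabla_hg(X,h)|^{2p}]\le C_1^{(p)}+C_2^{(p)}|h-\theta|^{2p}$.
- **(A2)** $G$ is of class $C^2$.
- **(A3)** $|\nabla^2G(h)|\le L$.
- **(A4)** $\langle\nabla G(h),h-\theta\rangle\ge\mu|h-\theta|^2$, with $\mu>0$.

These assumptions give
$$
|h-\theta|^2\le\frac2\mu\big(G(h)-G(\theta)\big),\qquad |\nabla G(h)|^2\ge2\kappa\big(G(h)-G(\theta)\big). \tag{3}
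$$
The first inequality comes from integrating (A4) along $[\theta,h]$. The second holds with $\kappa=\mu$ when $G$ is $\mu$-strongly convex, which is what the proofs in [GT] use. In general it holds with $\kappa=\mu/2$, since $G(h)-G(\theta)\le|\nabla G(h)|\,|h-\theta|\le|\nabla G(h)|^2/\mu$.

For $1\le r\le p$, fix constants such that
$$
\big\||\nabla_hg(X,h)|^2\big\|_r\le C_{1,r}+C_{2,r}|h-\theta|^2 .
$$
By (A1), one may take $C_{i,r}=(C_i^{(p)})^{1/p}$. We write $C_i=C_{i,1}$, in agreement with [GT], and set
$$
a_r=\frac{(2r-1)LC_{2,r}}{\mu},\qquad b_r=\frac{(2r-1)LC_{1,r}}2 .
$$

## 3 Adaptive stochastic gradient algorithms

### 3.1 The algorithms

We study (1) with $\gamma_n=c_\gamma n^{-\gamma}$, where $c_\gamma>0$ and $\gamma\in(0,1)$. The matrices $A_n$ are symmetric and positive. The sequence $(\theta_n,A_n)$ is adapted to a filtration $(\mathcal F_n)$, and $X_{n+1}$ is independent of $\mathcal F_n$. The starting point satisfies $\|V_0\|_p<\infty$; for instance, it may be deterministic.

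### 3.2 Convergence results

#### 3.2.1 A general bound

The eigenvalues of $A_n$ are subject to the following two conditions, together called **(H1)**.

- **(H1a)** There are $\lambda_0>0$, $\delta,q\ge0$ and a sequence $(v_k)$, with $v_kk^{-\delta}$ non-increasing, such that
$$
\mathbb P[\lambda_{\min}(A_{k-1})\le\lambda_0t]\le v_kk^{-\delta}t^q\qquad(k\geq 1,\ 0<t\le1).
$$
If $\gamma\le1/2$, we also require $\lambda_{\min}(A_n)\ge\lambda_n':=\lambda_0'(n+1)^{-\lambda'}$, with $\lambda_0'>0$ and $0\le\lambda'<\gamma-2\beta$. If $\gamma>1/2$, we put $\lambda_n'=0$.
- **(H1b)** $|A_{k-1}|\le\beta_k:=c_\beta k^\beta$, where $0<\beta<\gamma/2$ if $\gamma\le1/2$, and $0<\beta<\gamma-1/2$ if $\gamma>1/2$.

**Remark 3.1.** In [GT], the condition on $\lambda'$ is printed as $\lambda'<\gamma$. However, their Lemma 6.1 uses $\lambda'<\gamma-2\beta$, and their Sections 4.2 and 5.2 impose it. The Appendix shows that the result fails for every $\lambda'\in[\gamma-2\beta,\gamma)$.

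Put $t_k=\min\{1,2\kappa\gamma_k\lambda'_{k-1}\}$ and
$$
K=\max\{1,\|V_0\|_p\}\,\exp\Big(\sum_{k\ge1}\big((a_p+b_p)\gamma_k^2\beta_k^2-t_k\big)_+\Big). \tag{4}
$$
This constant is finite. Indeed, $\sum\gamma_k^2\beta_k^2<\infty$ if $\gamma>1/2$, and $\gamma_k^2\beta_k^2=o(t_k)$ if $\gamma\le1/2$.

**Theorem 3.1.** *Assume (A1) to (A4) and (H1). Let $1\le r<p$ and $0\le\lambda<\min\{\gamma-2\beta,1-\gamma\}$, and set $\pi_k=v_kk^{-\delta-q\lambda}$. Let $C$ and $\bar\beta\in[0,\beta]$ satisfy $\|A_{k-1}\|_{2r}\le Ck^{\bar\beta}$ for all $k\geq1$. Then $\sup_{n\geq 0}\|V_n\|_p\le K$ and, for all $n\ge1$,*
$$
\|V_n\|_r\le Ke^{-c_\gamma\kappa\lambda_0n^{1-\gamma-\lambda}(1-\varepsilon(n))}
+2K\,\pi_{\lfloor n/2\rfloor+1}^{\frac1r-\frac1p}
+\frac{b_rc_\gamma C^2}{\kappa\lambda_0}\Big(\frac n2\Big)^{-(\gamma-2\bar\beta-\lambda)}, \tag{5}
$$
*where $\varepsilon(n)=o(1)$ is given in (9).*

By (H1b), the choice $(C,\bar\beta)=(c_\beta,\beta)$ is always allowed. By Jensen's inequality, so is $p=2$. Moreover, for $n\ge2$,
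$$
\pi_{\lfloor n/2\rfloor+1}\le\pi_{\lfloor n/2\rfloor}\le v_{\lfloor n/2\rfloor}(n/3)^{-\delta-q\lambda}.
$$
Taking $r=1$ therefore gives Theorem 3.1 of [GT].

**Corollary 3.1.** *Assume (A1) to (A4) and (H1). For $0\le\lambda<\min\{\gamma-2\beta,1-\gamma\}$ and $n\ge2$, with $K$ computed for $p=2$,*
$$
\mathbb E[V_n]\le Ke^{-c_\gamma\kappa\lambda_0n^{1-\gamma-\lambda}(1-\varepsilon(n))}
+2K\sqrt{v_{\lfloor n/2\rfloor}}\Big(\frac n3\Big)^{-\frac{\delta+q\lambda}2}
+2^{\gamma-2\beta-\lambda-1}\frac{C_1Lc_\gamma c_\beta^2}{\kappa\lambda_0}\,n^{-(\gamma-2\beta-\lambda)}.
$$

#### 3.2.2 Matrices with bounded moments

Consider the following conditions.

- **(H2a)** $\mathbb E[|A_n|^2]\le C_S^2$ for all $n$.
- **(H2b)** $\mathbb E[|A_n|^4]\le C_S^4$ for all $n$.

Taking $r=1$, $\lambda=0$ and $(C,\bar\beta)=(C_S,0)$ gives Theorem 3.2 of [GT].

**Corollary 3.2.** *Assume (A1) to (A4), (H1) and (H2a). For $n\ge2$,*
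$$
\mathbb E[V_n]\le Ke^{-c_\gamma\kappa\lambda_0n^{1-\gamma}(1-\varepsilon(n))}
+2K\,v_{\lfloor n/2\rfloor}^{\frac{p-1}p}\Big(\frac n3\Big)^{-\frac{p-1}p\delta}
+2^{\gamma-1}\frac{C_1Lc_\gamma C_S^2}{\kappa\lambda_0}\,n^{-\gamma}.
$$

With $\kappa=\mu$, both corollaries have the same exponents as in [GT], and the same constant in their last term. The other constants and $\varepsilon(n)$ are explicit but differ from theirs. The maximum over $k\le n+1$ that multiplies their exponential is no longer needed. With $\kappa=\mu/2$, bounds of their form still follow after enlarging the last constant, since the exponential term decays faster than any power of $n$.

Their higher moment rates are also contained in (5). Their Proposition 3.1, for $p'\geq 1$, is the case $r=p'$. Their Proposition 3.2 is the case $r=2$, $\lambda=0$ under (H2b), which reads, for $p>2$,
$$
\mathbb E[V_n^2]=O\Big(n^{-2\gamma}+\pi_{\lfloor n/2\rfloor+1}^{(p-2)/p}\Big). \tag{6}
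$$

## 4 Applications

In this section, as in the corresponding part of [GT], we also assume:

- **(A1')** $\mathbb E[|\nabla_hg(X,h)-\nabla_hg(X,\theta)|^2]\le L_{\nabla g}|h-\theta|^2$ for all $h$.

### 4.1 Stochastic Newton algorithm

Let $H=\nabla^2G(\theta)$ and $\Sigma=\mathbb E[\nabla_hg(X,\theta)\nabla_hg(X,\theta)^T]$. We use two more conditions.

- **(A5)** $|\nabla G(h)-H(h-\theta)|\le L_\delta|h-\theta|^2$ for all $h$.
- **(H3)** $\mathbb E[|A_n-H^{-1}|^2]\le v_{A,n}$, with $(v_{A,n})$ non-increasing.

**Theorem 4.1.** *Assume (A1) to (A5), (A1'), (H1) and (H3), with $\gamma>1/2$. Let $(M_n)$ be a non-increasing upper bound for $\mathbb E[V_n^2]$, and set $d_n=8L\mu^{-1}\sqrt{M_nv_{A,n}}+8L_\delta^2\mu^{-4}M_n$. Then, for $n\geq 1$,*
$$
\mathbb E[|\theta_n-\theta|^2]\le K'e^{-\frac12c_\gamma n^{1-\gamma}}
+n^{-\gamma}\Big(2^{3+\gamma}c_\gamma\operatorname{Tr}(H^{-1}\Sigma H^{-1})+2^{2+\gamma}c_\gamma C_1v_{A,\lfloor n/2\rfloor}\Big)+d_{\lfloor n/2\rfloor},
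$$
*with $K'$ given in Section 5.2.*

Under (H2b) and for $p>2$, one can take $M_n$ from (6). This gives Theorem 3.3 of [GT], with the same leading term.

### 4.2 Adagrad algorithm

Write $\xi_k=\nabla_hg(X_k,\theta_{k-1})$. Given $z_1,\dots,z_d\geq0$, set
$$
S_{n,i}=\frac1{n+1}\Big(z_i+\sum_{k=1}^n(\xi_k)_i^2\Big).
$$
Let $A_n$ be the diagonal matrix with entries $\max\{\lambda_n',\min\{\beta_{n+1},S_{n,i}^{-1/2}\}\}$. Here $\beta$ and $\lambda'$ lie in the ranges of (H1), $c_\beta>0$ and $\lambda_0'\le c_\beta$. With $s_i(h)=\mathbb E[(\nabla_hg(X,h))_i^2]$, consider the following conditions.

- **(A6)** $s_i(\theta)>0$ for all $i$.
- **(A6')** $\inf_hs_i(h)>0$ for all $i$.

**Theorem 4.2.** *Let $\tau=\frac{2(1-\gamma)\gamma(\gamma-2\beta)p}{2-\gamma}$. Assume (A1) to (A4) and (A1'). Assume also either (A6) with $2\beta\le\tau$, or (A6'). Then*
$$
\mathbb E[|\theta_n-\theta|^2]=O\Big(n^{-\gamma}+n^{-\frac{p-1}p\min\{\tau,1\}}\Big).
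$$

This is the rate of Theorem 3.4 of [GT] without its logarithmic factor. Under (A6), their condition on $\beta$ is the stronger $8\beta<\tau$. We do not track the constants in this last application.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

**Lemma 5.1.** *Let $f:\mathbb R^d\to[0,\infty)$ be of class $C^2$ with $|\nabla^2f|\le L$. Then (2) holds for all $r\ge1$, $h\in\mathbb R^d$ and $U\in L^{2r}$.*

*Proof.* Adding to $f$ a constant that tends to $0$, we may assume $\inf f>0$. Taylor's formula gives
$$
0\le f\big(x-\nabla f(x)/L\big)\le f(x)-|\nabla f(x)|^2/(2L),
$$
so $|\nabla f|^2\le2Lf$. Hence $Y_t=f(h+tU)$ satisfies $(Y_t')^2\le2L|U|^2Y_t$ and $|Y_t''|\le L|U|^2$. It follows that
$$
|(Y_t^r)''|=\big|rY_t^{r-1}Y_t''+r(r-1)Y_t^{r-2}(Y_t')^2\big|\le r(2r-1)L\,|U|^2Y_t^{r-1}.
$$
For $t\in[0,1]$, $Y_t^r$ and its first two derivatives are bounded by a multiple of $1+|U|^{2r}$. We may thus differentiate under the expectation. Let $\varphi(t)=\|Y_t\|_r$. By concavity of $x\mapsto x^{1/r}$ and Hölder's inequality,
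$$
\varphi''(t)\le\tfrac1r\,\varphi(t)^{1-r}\,\mathbb E[(Y_t^r)'']\le(2r-1)L\,\big\||U|^2\big\|_r .
$$
Since $Y_0$ is deterministic, $\varphi(0)=f(h)$ and $\varphi'(0)=\langle\nabla f(h),\mathbb E[U]\rangle$. Taylor's formula for $\varphi(1)$ gives (2). ∎

**Lemma 5.2.** *Let $\omega_k>0$, $\alpha_k\ge\omega_k^2$ and $\nu_k\ge0$, with $(\omega_k)$, $(\alpha_k/\omega_k)$ and $(\nu_k)$ non-increasing. Suppose that $0\le x_k\le B$ for $k\geq0$, and that*
$$
x_k\le(1-2\omega_k+\alpha_k)x_{k-1}+\omega_k\nu_k\qquad(k\ge1). \tag{7}
$$
*Then $x_n\le B\exp\big(-n\omega_n+2\sum_{k=1}^n\alpha_k\big)+\nu_{\lfloor n/2\rfloor+1}$ for all $n\ge1$.*

*Proof.* Let $m=\lfloor n/2\rfloor$ and $\nu=\nu_{m+1}$. If $\alpha_{m+1}>\omega_{m+1}$, then $\alpha_k\ge\omega_k\geq\omega_n$ for all $k\le m+1$. The exponential is then at least $1$, and there is nothing to prove. Otherwise $\alpha_k\le\omega_k$ for all $k>m$, and (7) gives
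$$
x_k-\nu\le(1-2\omega_k+\alpha_k)(x_{k-1}-\nu).
$$
The factor lies in $[0,e^{-2\omega_k+\alpha_k}]$. Iterate from $m$ to $n$, and use $x_m-\nu\le B$ and $2\sum_{k=m+1}^n\omega_k\ge n\omega_n$. ∎

*Proof of Theorem 3.1.* Conditionally on $\mathcal F_{k-1}$, apply Lemma 5.1 with $f=G-G(\theta)$, $h=\theta_{k-1}$ and $U=\theta_k-\theta_{k-1}$. By (3) and (H1b), for every $r\in[1,p]$,
$$
\mathbb E[V_k^r\mid\mathcal F_{k-1}]^{1/r}\le\big(1-2\kappa\gamma_k\lambda_{\min}(A_{k-1})+a_r\gamma_k^2\beta_k^2\big)V_{k-1}+b_r\gamma_k^2|A_{k-1}|^2. \tag{8}
$$
The $L^r$ norm of the left-hand side is $\|V_k\|_r$. We use (8) twice.

First take the exponent $p$. Since $2\kappa\gamma_k\lambda_{\min}(A_{k-1})\ge t_k$ and $t_k\le1$, Minkowski's inequality gives
$$
\|V_k\|_p\le\big(1-t_k+(a_p+b_p)\gamma_k^2\beta_k^2\big)\max\{1,\|V_{k-1}\|_p\}.
$$
By induction and (4), $\|V_k\|_p\le K$ for all $k$.

Now take the exponent $r<p$ of the statement, and set
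$$
\omega_k=\kappa\lambda_0k^{-\lambda}\gamma_k,\qquad
\alpha_k=\max\{a_r\gamma_k^2\beta_k^2,\ \omega_k^2\},\qquad
\varepsilon(n)=\frac2{n\omega_n}\sum_{k=1}^n\alpha_k. \tag{9}
$$
As $\lambda<\gamma-2\beta$, the ratio $\alpha_k/\omega_k$ decreases to $0$. As $\gamma+\lambda<1$, we have $n\omega_n\to\infty$ and $\sum_{k\le n}\omega_k=O(n\omega_n)$. Hence $\varepsilon(n)\to0$.

By (H1a), the event $E_k=\{\lambda_{\min}(A_{k-1})\le\lambda_0k^{-\lambda}\}$ has probability at most $\pi_k$. The right-hand side of (8) is at most
$$
(1-2\omega_k+\alpha_k)V_{k-1}+2\omega_kV_{k-1}\mathbf 1_{E_k}+b_r\gamma_k^2|A_{k-1}|^2,
$$
where all three terms are non-negative. Hölder's inequality gives $\|V_{k-1}\mathbf 1_{E_k}\|_r\le K\pi_k^{1/r-1/p}$. Therefore $x_k=\|V_k\|_r$ satisfies (7) with the non-increasing sequence
$$
\nu_k=2K\pi_k^{\frac1r-\frac1p}+\frac{b_rc_\gamma C^2}{\kappa\lambda_0}\,k^{-(\gamma-2\bar\beta-\lambda)} .
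$$
Lemma 5.2 with $B=K$ gives (5). ∎

### 5.2 Proof of Theorem 4.1

We use the decomposition of [GT]. Write $e=\theta_{k-1}-\theta$, $\Delta=A_{k-1}-H^{-1}$ and $T=\operatorname{Tr}(H^{-1}\Sigma H^{-1})$. Letting $h\to\theta$ in (A4) shows that $|H^{-1}|\le1/\mu$, so $|\Delta|\le\beta_k+1/\mu$.

By (A3) and (A5),
$$
\begin{aligned}
-2\langle e,A_{k-1}\nabla G(\theta_{k-1})\rangle&\le-2|e|^2+\frac{2L_\delta}\mu|e|^3+2L|\Delta||e|^2\\
&\le-|e|^2+\frac{L_\delta^2}{\mu^2}|e|^4+2L|\Delta||e|^2 .
\end{aligned}
$$
By (3), $\mathbb E[|e|^4]\le4M_{k-1}/\mu^2$. With the Cauchy–Schwarz inequality, the last two terms therefore have total expectation at most $d_{k-1}/2$. By (A1') and (A1),
$$
\mathbb E[|A_{k-1}\xi_k|^2\mid\mathcal F_{k-1}]\le4T+\frac{4L_{\nabla g}}{\mu^2}|e|^2+2|\Delta|^2(C_1+C_2|e|^2).
$$
Expanding $|e-\gamma_kA_{k-1}\xi_k|^2$ now shows that $x_k=\mathbb E[|\theta_k-\theta|^2]$ satisfies (7) with $\omega_k=\gamma_k/2$ and
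$$
\alpha_k=\gamma_k^2\Big(\frac14+\frac{4L_{\nabla g}}{\mu^2}+2C_2\big(\beta_k+\mu^{-1}\big)^2\Big),\qquad
\nu_k=\gamma_k(8T+4C_1v_{A,k-1})+d_{k-1}.
$$
By (H1b), $\alpha_k/\omega_k$ is non-increasing and $\sum\alpha_k<\infty$. Lemma 5.2 with $B=2K/\mu$ gives the result, with $K'=\frac{2K}\mu\exp\big(2\sum_{k\ge1}\alpha_k\big)$. ∎

### 5.3 Proof of Theorem 4.2

We follow the two stages of [GT], with their exponents $\lambda=(1-\gamma)(\gamma-2\beta)$ and $p'=\frac{2(1-\gamma)}{2-\gamma}p$. These satisfy
$$
\tau=p'\gamma(\gamma-2\beta)=2\lambda(p-p').
$$

**A first rate.** The proof of $\|V_n\|_p\le K$ used only the deterministic eigenvalue bounds, which hold here by construction. By (A1), the variables $(\xi_k)_i^2$, and hence the $S_{n,i}$, are bounded in $L^p$. Markov's inequality then gives (H1a) with $\lambda_0=c_\beta/2$, $\delta=0$, $q=2p$ and $(v_k)$ constant. By Theorem 3.1,
$$
\|V_n\|_r=O\big(n^{-\gamma(\gamma-2\beta)}+n^{-2\lambda(p-r)/r}\big)\qquad(1\le r<p).
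$$
If $p'\le1$, take $r=1$. Both exponents are then at least $\frac{p-1}p\tau$, and the theorem follows from (3).

If $p'>1$, take $r=p'$. Both exponents equal $\tau/p'<1$, so $\bar V_n=\frac1n\sum_{k<n}V_k$ satisfies $\mathbb E[\bar V_n^{p'}]=O(n^{-\tau})$ by Minkowski's inequality.

**Verifying (H1a) with $\delta>0$ and (H2a).** Let $\bar s_{n,i}=\frac1n\sum_{k<n}s_i(\theta_k)$. The martingale differences $(\xi_k)_i^2-s_i(\theta_{k-1})$ are bounded in $L^2$, so
$$
\mathbb E[(S_{n,i}-\bar s_{n,i})^2]=O(1/n). \tag{10}
$$
By (A1'), $|\sqrt{s_i(h)}-\sqrt{s_i(\theta)}|\le\sqrt{L_{\nabla g}}\,|h-\theta|$. Hence $|s_i(h)-s_i(\theta)|\le s_i(\theta)/4+5L_{\nabla g}|h-\theta|^2$, and
$$
|\bar s_{n,i}-s_i(\theta)|\le\frac{s_i(\theta)}4+\frac{10L_{\nabla g}}\mu\bar V_n .
$$
With (10) and Markov's inequality, this gives
$$
\mathbb P\big[|S_{n,i}-s_i(\theta)|>s_i(\theta)/2\big]=O(n^{-\delta}),\qquad\delta=\min\{\tau,1\}.
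$$
Outside these $d$ events, the eigenvalues of $A_n$ lie in a fixed compact subset of $(0,\infty)$. So (H1a) holds with this $\delta$, with $q=0$, with $(v_k)$ constant and with a new $\lambda_0$.

Moreover, $\mathbb E[|A_n|^2]=O(1+n^{2\beta-\delta})$. Since $2\beta<1$, this is bounded when $2\beta\le\tau$. Under (A6'), $\bar s_{n,i}$ is bounded away from $0$, and (10) alone gives $\mathbb E[|A_n|^2]=O(1+n^{2\beta-1})=O(1)$. In both cases (H2a) holds, and Corollary 3.2 with (3) completes the proof. ∎

## Appendix: Counter-example when $\lambda'\ge\gamma-2\beta$

Let $\gamma\le1/2$, $0<\beta<\gamma/2$ and $\gamma-2\beta\le\lambda'<\gamma$, and take $c_\gamma=c_\beta=\lambda_0'=1$. In dimension $2$, let $X$ be uniform on the four matrices $\pm\sqrt6P_1$, $\pm\sqrt6P_2$, where
$$
P_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad P_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Set $g(x,h)=\frac12|h|^2+\frac12h^Txh$. Then $G(h)=|h|^2/2$, and (A1) to (A4) hold for every $p$.

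Let $N$ be an $\mathcal F_0$-measurable integer, independent of the sample, with $\mathbb P[N\ge k]=k^{-2}$. For $k\le N$, let $A_{k-1}$ have eigenvalue $k^{-\lambda'}$ on a line containing $\theta_{k-1}$, and eigenvalue $k^\beta$ on the orthogonal line. For $k>N$, let $A_{k-1}=I_2$.

The eigenvalues of $A_{k-1}$ lie in $[k^{-\lambda'},k^\beta]$, and $\mathbb E[|A_{k-1}|^4]\le2$. For $t\leq 1$, the event $\{\lambda_{\min}(A_{k-1})\le t/2\}$ requires $N\ge k$ and $t\ge1/k$, so its probability is at most $t/k$. Thus (H1), (H2a) and (H2b) hold with $\lambda_0=1/2$ and $\delta=q=v_k=1$, except for the condition $\lambda'<\gamma-2\beta$.

The vectors $P_1h$ and $P_2h$ are orthogonal and have norm $|h|$. Hence $\mathbb E[|AXh|^2]=3\operatorname{Tr}(A^2)|h|^2$ for every symmetric matrix $A$. On $\{N\ge k\}$, it follows that
$$
\mathbb E[V_k\mid\mathcal F_{k-1}]\ge\big((1-k^{-\gamma-\lambda'})^2+3k^{2\beta-2\gamma}\big)V_{k-1}\ge(1+k^{2\beta-2\gamma})V_{k-1}.
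$$
Since $2\gamma-2\beta<1$, every deterministic $\theta_0\ne0$ gives
$$
\mathbb E[V_n]\ge\frac{V_0}{n^2}\prod_{k=1}^n(1+k^{2\beta-2\gamma})\longrightarrow\infty .
$$

## References

Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *Advances in Neural Information Processing Systems* 24.

Boyer, C. and Godichon-Baggioni, A. (2023). On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. *Computational Optimization and Applications* 84.

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 463–483.

Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12, 2121–2159.

[GT] Godichon-Baggioni, A. and Tarrago, P. (2023). Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370. Later published in *Transactions on Machine Learning Research* (2025). All numbering and comments above refer to the arXiv version of March 2023.

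Godichon-Baggioni, A., Werge, N. and Wintenberger, O. (2021). Non-asymptotic analysis of stochastic approximation algorithms for streaming data. arXiv:2109.07117.

Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.

Li, J., Lou, Z., Schmidt-Hieber, J. and Wu, W. B. (2025). Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22, 146–163.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics* 22, 400–407.

Surendran, S., Fermanian, A., Godichon-Baggioni, A. and Le Corff, S. (2024). Non-asymptotic analysis of biased adaptive stochastic approximation. arXiv:2402.02857.
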